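\documentclass[12pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\E}{E}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\HK}{\mathcal{H}_K}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}

\begin{document}

\title{\Large\bf A second-moment proof of sparsistency for\\ kernel-based variable selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Informative variables in a nonparametric regression can be selected by fitting a kernel ridge regression and thresholding the empirical norms of its partial derivatives. He, Wang and Lv showed that this rule is sparsistent, even when the dimension diverges. This article gives a short and self-contained proof of their theorem, with the same ridge parameter, threshold and signal condition. The estimated and the true gradients are compared in the same empirical norm, so that one variance calculation and the scalar Hoeffding inequality suffice. The proof needs no truncation, no gradient operators and no exponential inequality for random vectors or operators. It also shows that finite noise variance is enough, and that weaker signals can be detected. The accompanying exponential error bounds are recovered with their original constants, under large-sample conditions that cannot simply be omitted.
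\end{abstract}

\section{Introduction}

When a regression involves many variables, a basic task is to decide which of them affect the response. A selection method is called sparsistent if it returns exactly these variables with probability tending to one. Without a linear or additive model there are no coefficients or components to inspect, and the partial derivatives of the regression function take their place.

Several methods estimate these derivatives in a reproducing kernel Hilbert space (RKHS). Rosasco et al.~\cite{Rosasco} and Yang et al.~\cite{Yang} penalize them during the fit. He, Wang and Lv~\cite{HWL} instead differentiate an ordinary kernel ridge estimate and apply a hard threshold, a scheme later carried over to conditional distributions~\cite{Chen} and to general losses~\cite{HGF}. The main result of~\cite{HWL}, its Theorem~2, is the sparsistency of this rule. It is deduced from an exponential bound that compares the empirical norm of every estimated gradient with the population norm of the true one. That bound is obtained by conditioning on bounded responses, applying a deviation inequality in the RKHS norm, expanding quadratic forms of gradient operators, and using concentration of Hilbert--Schmidt operators from~\cite{Rosasco}. We know of no later simplification of this proof.

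A second body of work concerns the ridge estimate itself. Smale and Zhou~\cite{SZ05,SZ07} bound its error in the RKHS norm for bounded responses, and Lin et al.~\cite{Lin} give bounds in expectation. Liu and Li~\cite{Liu} treat its derivatives under sub-Gaussian noise. For the prediction error, Mollenhauer et al.~\cite{Moll} allow noise with three moments through a vector Fuk--Nagaev inequality, and Mourtada and Rosasco~\cite{MR} avoid matrix concentration by working in expectation. These results do not address exact selection.

In this article, we show that sparsistency does not require an exponential bound for the estimate at all. By the triangle inequality, the empirical norms of an estimated gradient and of the \emph{true} gradient differ by at most a constant times the RKHS error. This is one random variable, common to all coordinates, so Markov's inequality controls it whatever the dimension. The empirical norm of a true gradient is zero for an uninformative variable. For an informative one, its square is an average of independent bounded numbers. Thus the union bound over coordinates never involves the noise or the estimate.

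The ingredients are classical, and our contribution is this shorter route through them. In particular, the comparison with the population ridge solution and the bias estimate are taken from Smale and Zhou~\cite{SZ05,SZ07} (see also \cite[Chapter 5]{SC}). The bound on derivatives is that of Zhou~\cite{Zhou}, which is used in~\cite{Rosasco,HWL,Liu} as well. We prove these facts too, as each takes only a few lines.

Section~2 recalls the method, and Section~3 states the sparsistency theorem. Section~4 returns to the exponential bounds, and Section~5 treats interactions; neither is needed for the main result. A summary is given in Section~6, and the proofs are in the Appendix.

\section{Selection method}

\subsection{Regression in RKHS}

Let $(\bx_i,y_i)$, $i=1,\ldots,n$, be independent observations from the model
\[
y=f^*(\bx)+\epsilon,\qquad \E(\epsilon\mid\bx)=0,\qquad \E(\epsilon^2\mid\bx)=\sigma^2,
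\]
where $\bx=(x^1,\ldots,x^p)^T$ has law $\rho_{\bx}$ on a compact set $\cX\subset\mathbb R^p$. The function $f^*$ belongs to the RKHS $\HK$ of a continuous kernel $K$. We write $K_{\bx}=K(\bx,\cdot)$, so that $f(\bx)=\langle f,K_{\bx}\rangle_K$, and we put $\|g\|_2^2=\E g(\bx)^2$ and $\|g\|_n^2=n^{-1}\sum_i g(\bx_i)^2$. For $\lambda>0$, the kernel ridge estimate is
\begin{equation}\label{krr}
\widehat f=\argmin_{f\in\HK}\ \frac1n\sum_{i=1}^n\big(y_i-f(\bx_i)\big)^2+\lambda\|f\|_K^2 .
\end{equation}

\subsection{Gradient-based selection}

As in~\cite{HWL}, the RKHS is smooth: each of its members has partial derivatives $\partial_lf=\partial f/\partial x^l$ on $\cX$. The map $f\mapsto\partial_lf(\bx)$ is then a pointwise limit of bounded linear functionals, namely difference quotients, and is bounded by the uniform boundedness principle. Applying it to $f=K_{\bu}$ identifies its representer as $\partial_lK_{\bx}=\partial K(\bx,\cdot)/\partial x^l$. This gives the derivative reproducing property~\cite{Zhou},
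\begin{equation}\label{rep}
\partial_lf(\bx)=\langle f,\partial_lK_{\bx}\rangle_K .
\end{equation}
With $g_l^*=\partial_lf^*$ and $\widehat g_l=\partial_l\widehat f$, the active set and its estimate at threshold $v$ are
\[
\cA^*=\{l:\|g_l^*\|_2^2>0\},\qquad \widehat\cA_v=\{l:\|\widehat g_l\|_n^2>v\}.
\]

\section{Asymptotic sparsistency}

Let $\mu_j$ be the positive eigenvalues of the integral operator $L_Kf=\E[f(\bx)K_{\bx}]$ on $\mathcal L^2(\rho_{\bx})$, with orthonormal eigenfunctions $e_j$. We identify $e_j$ with $\mu_j^{-1}L_Ke_j\in\HK$. Then $\langle e_i,e_j\rangle_K=\mu_j^{-1}\E[e_i(\bx)e_j(\bx)]$, so the functions $\phi_j=\mu_j^{1/2}e_j$ are orthonormal in $\HK$. The assumptions and their numbering are those of~\cite{HWL}.

\medskip
\noindent{\bf Assumption 1}: For some $r\in(1/2,1]$, $f^*$ lies in the range of $L_K^r$; that is, $f^*=\sum_j\mu_j^rh_je_j$ in $\HK$ with $\sum_jh_j^2<\infty$.

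\smallskip
\noindent{\bf Assumption 2}: $\|K_{\bx}\|_K\le\kappa_1$ and $\|\partial_lK_{\bx}\|_K\le\kappa_2$ for all $\bx\in\cX$ and all $l$, where $\kappa_1,\kappa_2>0$.

\smallskip
\noindent{\bf Assumption 3}: $P(|\epsilon|>t)\le c_1e^{-q(t)}$ for all $t>0$, where $q$ increases to infinity and has inverse $q^{-1}$.

\medskip
Here $r,\kappa_1,\kappa_2,\sigma,c_1$ and $q$ are fixed. The dimension $p$, the sparsity $p_0=|\cA^*|$ and the norms
\[
F=\|f^*\|_K,\qquad R=\|L_K^{-r}f^*\|_2=\Big(\sum_jh_j^2\Big)^{1/2}
\]
may all diverge with $n$. We begin with a finite-sample statement, which does not use Assumption~3.

\begin{theorem}\label{finite}
Under Assumptions 1 and 2, for every $\lambda>0$,
\begin{equation}\label{mse}
\E\|\widehat f-f^*\|_K^2\le\frac{2\kappa_1^2(\sigma^2+\kappa_1^2F^2)}{n\lambda^2}+2\min\{F,\lambda^{r-1/2}R\}^2 .
\end{equation}
Moreover, if $v>0$ and $\|g_l^*\|_2^2>2v$ for all $l\in\cA^*$, then
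\begin{equation}\label{sel}
P(\widehat\cA_v\ne\cA^*)\le\frac{25\kappa_2^2}{v}\E\|\widehat f-f^*\|_K^2+p_0\exp\Big(-\frac{nv^2}{2\kappa_2^4F^4}\Big),
\end{equation}
where the last term is zero if $p_0=0$.
\end{theorem}

To state the signal condition of~\cite{HWL}, take any sequence $\delta_n\in(0,1)$ and set
\begin{gather*}
\gamma=\frac{2r-1}{2(2r+1)},\qquad Q_n=q^{-1}\Big(\log\frac{4c_1n}{\delta_n}\Big),\qquad M_n=\max\{\kappa_1F,Q_n\},\\
b_{n,1}=4\max\{\kappa_2^2,\kappa_2^2F,F^2\}\max\{3\kappa_1,2\sqrt2\kappa_2^2,R\}.
\end{gather*}

\noindent{\bf Assumption 4}: For some fixed $\xi_1\in(0,\gamma)$, every $l\in\cA^*$ satisfies $\|g_l^*\|_2^2>b_{n,1}M_nn^{-\xi_1}\log p$.

\medskip
The main result is the following, which is Theorem 2 of~\cite{HWL}. It is understood that $p\ge2$, since otherwise the threshold vanishes.

\begin{theorem}\label{main}
Under Assumptions 1--4, the choices $\lambda=n^{-1/(2r+1)}$ and $v_n=\frac12b_{n,1}M_nn^{-\xi_1}\log p$ give
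\[
P(\widehat\cA_{v_n}=\cA^*)\to1\quad\text{as } n\to\infty .
\]
\end{theorem}

No further condition is placed on $p$, $p_0$, $F$, $R$ or $\delta_n$, and $\cA^*$ may be empty.

\medskip
{\bf Remark 1:} Assumption 3 serves only to define $M_n$. The proof works for any sequence $M_n$ bounded away from zero, such as $M_n=1$, and uses only the first two conditional moments of the noise.

{\bf Remark 2:} If $F$ and $R$ stay bounded, the same $\lambda$ makes \eqref{mse} of order $n^{-2\gamma}$. By \eqref{sel}, signals above $2v_n$ are then recovered for any threshold with $n^{2\gamma}v_n\to\infty$ and $\log(1+p_0)=o(nv_n^2)$. For polynomially growing $p_0$, this doubles the admissible range of $\xi_1$ and removes the factor $\log p$.

\section{Exponential error bounds}

\subsection{Recovering the original constants}

Theorem 1 of~\cite{HWL}, which our proof bypasses, is of independent interest. It follows from the same calculation once Markov's inequality is replaced by the bounded differences inequality. Write $\ell_n=\log(8/\delta_n)$.

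\begin{theorem}\label{tail}
Let Assumptions 1--3 hold and $M_n\ge\sigma$. For every $\lambda>0$, with probability at least $1-\delta_n/2$,
\begin{equation}\label{tail1}
\|\widehat f-f^*\|_K\le\frac{3\kappa_1M_n\ell_n}{\lambda\sqrt n}+\lambda^{r-1/2}R .
\end{equation}
Suppose also that $\lambda=n^{-1/(2r+1)}$, that $M_n\ge1$, and that
\begin{equation}\label{large}
6\kappa_1M_n\ell_nn^{-\gamma}\le\max\{1,F\}\qquad\text{or}\qquad \delta_nn^{2\gamma}\ge16\kappa_1^2(\sigma^2+\kappa_1^2).
\end{equation}
Then, with probability at least $1-\delta_n$,
\begin{equation}\label{tail2}
\max_{1\le l\le p}\big|\|\widehat g_l\|_n^2-\|g_l^*\|_2^2\big|\le b_{n,1}M_n\log\Big(\frac{8p}{\delta_n}\Big)n^{-\gamma}.
\end{equation}
\end{theorem}

The bound \eqref{tail2} is identical to the one in~\cite{HWL}, and \eqref{tail1} is at most half of the bound given there,
\begin{equation}\label{old}
2\ell_n\Big(\frac{3\kappa_1(\kappa_1F+Q_n)}{\lambda\sqrt n}+\lambda^{r-1/2}R\Big).
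\end{equation}
The side conditions do not appear in the statement in~\cite{HWL}, although its proof takes $\|\widehat f-f^*\|_K$ to be small. They are mild. Since $Q_n\to\infty$, we have $M_n\ge\max\{1,\sigma\}$ for all large $n$, uniformly in $\delta_n$, $p$ and $f^*$. The first alternative in \eqref{large} holds whenever \eqref{old} is at most one. The second holds for all large $n$ at any fixed confidence level.

\subsection{Theoretical examples}

Without side conditions, neither bound holds for all $n$ and all noise laws. Take $p=1$, $K(x,u)=xu$, $x$ uniform on $[1,2]$, $f^*=0$ and $\epsilon$ independent of $x$. Let $\kappa_1=2$, $\kappa_2=r=1$, $c_1=e$ and $\delta_n=1/2$. Then $\widehat f(x)=\widehat\beta x$, with
\[
\widehat\beta=\frac{\sum_ix_i\epsilon_i}{\sum_ix_i^2+n\lambda},\qquad \|\widehat f\|_K=\|\widehat g_1\|_n=|\widehat\beta| .
\]

\noindent{\bf Example 1:} Given $n$, let $\epsilon=1-16n$ with probability $1/(16n)$ and $\epsilon=1$ otherwise. Assumption~3 holds for any increasing bijection $q$ of $[0,\infty)$ with $q(1)=1$, $q(2)=\log(8en)$ and $q(16n)=\log(16en)$, and then $Q_n=2$. Take $\lambda=1$. With probability at least $15/16$ all errors equal one, in which case $\widehat\beta\ge1/5$. But \eqref{old} equals $24n^{-1/2}\log16$, which is less than $1/5$ for large $n$. So $M_n\ge\sigma$ cannot simply be omitted.

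\smallskip
\noindent{\bf Example 2:} Fix $n$, let $\epsilon=\pm s$ with equal probabilities, where $s\ge1$, and take $q(t)=t/s$. Then $M_n=s\log(8en)\ge\max\{1,\sigma\}$. The left side of \eqref{tail2} is $s^2$ times an almost surely positive variable whose law does not depend on $s$, whereas the right side is linear in $s$. The probability of \eqref{tail2} therefore tends to zero as $s\to\infty$. So \eqref{large} cannot simply be omitted either.

\section{An extension: interaction selection}

The argument uses only that differentiation is linear and bounded, so it also gives Theorem 4 of~\cite{HWL}. Suppose the members of $\HK$ are twice continuously differentiable, and $\|\partial_l\partial_kK_{\bx}\|_K\le\kappa_3$ for all $\bx,l,k$ and some $\kappa_3>0$. Define $b_{n,2}$ as $b_{n,1}$ with $\kappa_3$ in place of $\kappa_2$, and let $v_n^{int}=\frac12b_{n,2}M_nn^{-\xi}\log p_0$ for a fixed $\xi\in(0,\gamma)$.

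\begin{corollary}\label{inter}
In the setting of Theorem~\ref{main}, suppose that $p_0\ge2$ and that each nonzero $\|\partial_l\partial_kf^*\|_2^2$ with $l,k\in\cA^*$ exceeds $2v_n^{int}$. Then, with probability tending to one,
\[
\big\{(l,k)\in(\widehat\cA_{v_n})^2:\|\partial_l\partial_k\widehat f\|_n^2>v_n^{int}\big\}
=\big\{(l,k)\in(\cA^*)^2:\|\partial_l\partial_kf^*\|_2>0\big\}.
\]
\end{corollary}

In particular, the active variables that occur in such a pair are identified exactly, and so are the remaining active variables.

\section{Summary}

Sparsistency of the thresholded kernel gradients rests on two separate facts. The ridge estimate is close to the regression function in mean square, and the sample does not miss much of any nonzero true gradient. The first involves the noise but not the number of variables, and the second involves the number of active variables but not the noise. Keeping them apart shortens the proof and weakens its hypotheses. Since \eqref{sel} holds for any estimate with values in $\HK$, it can also be combined with mean-square bounds for other loss functions.

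\section*{Appendix: technical proof}

Theorems~\ref{finite} and~\ref{main} use a single exponential inequality, that of Hoeffding~\cite{Hoeffding}: if $\bar U$ is the average of $n$ independent variables in $[0,B]$ and $t>0$, then each of the events $\bar U\le\E\bar U-t$ and $\bar U\ge\E\bar U+t$ has probability at most $\exp(-2nt^2/B^2)$.

\medskip
\noindent{\bf Proof of Theorem~\ref{finite}.}
By Assumption 1, $f^*=\sum_j\theta_j\phi_j$ with $\theta_j=\mu_j^{r-1/2}h_j$. Put $\widetilde f=\sum_j\frac{\mu_j}{\mu_j+\lambda}\theta_j\phi_j$. Since $\frac{\lambda}{\mu_j+\lambda}\le\min\{1,(\lambda/\mu_j)^{r-1/2}\}$,
\begin{equation}\label{bias}
\|f^*-\widetilde f\|_K\le\min\{F,\lambda^{r-1/2}R\}.
\end{equation}
The independent vectors $W_i=(y_i-\widetilde f(\bx_i))K_{\bx_i}$ have mean $L_K(f^*-\widetilde f)=\lambda\widetilde f$, and by \eqref{bias} they satisfy $\E\|W_i\|_K^2\le\kappa_1^2(\sigma^2+\kappa_1^2F^2)$. Hence their centered average $S=n^{-1}\sum_iW_i-\lambda\widetilde f$ has
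\begin{equation}\label{var}
\E\|S\|_K^2\le\kappa_1^2(\sigma^2+\kappa_1^2F^2)/n .
\end{equation}
The first-order condition for \eqref{krr} is $\lambda\widehat f=n^{-1}\sum_i(y_i-\widehat f(\bx_i))K_{\bx_i}$. In terms of $u=\widehat f-\widetilde f$, it reads $\lambda u+n^{-1}\sum_iu(\bx_i)K_{\bx_i}=S$. The inner product with $u$ gives $\lambda\|u\|_K^2+\|u\|_n^2=\langle S,u\rangle_K$, whence
\begin{equation}\label{res}
\|\widehat f-\widetilde f\|_K\le\|S\|_K/\lambda .
\end{equation}
Now \eqref{mse} follows from \eqref{bias}--\eqref{res}.

For \eqref{sel}, note that $|\partial_lf(\bx)|\le\kappa_2\|f\|_K$ by \eqref{rep}. The triangle inequality for $\|\cdot\|_n$ thus yields
\begin{equation}\label{tri}
\max_{1\le l\le p}\big|\|\widehat g_l\|_n-\|g_l^*\|_n\big|\le\kappa_2\|\widehat f-f^*\|_K .
\end{equation}
Apply Markov's inequality to $\|\widehat f-f^*\|_K^2$, and Hoeffding's inequality with $t=v/2$ to the variables $g_l^*(\bx_i)^2\in[0,\kappa_2^2F^2]$ for each $l\in\cA^*$. Outside an event whose probability is at most the right side of \eqref{sel}, we get
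\[
\kappa_2\|\widehat f-f^*\|_K\le\sqrt v/5\qquad\text{and}\qquad\|g_l^*\|_n^2>3v/2\quad\text{for all }l\in\cA^* .
\]
For $l\in\cA^*$, \eqref{tri} then gives $\|\widehat g_l\|_n>(\sqrt{3/2}-1/5)\sqrt v>\sqrt v$. For $l\notin\cA^*$, we have $\|g_l^*\|_n=0$ almost surely, and \eqref{tri} gives $\|\widehat g_l\|_n\le\sqrt v/5$. Hence $\widehat\cA_v=\cA^*$. \hfill$\blacksquare$

\medskip
\noindent{\bf Proof of Theorem~\ref{main}.}
The choice of $\lambda$ gives $(\lambda\sqrt n)^{-1}=\lambda^{r-1/2}=n^{-\gamma}$, and by definition $b_{n,1}\ge\kappa_2^2\max\{\kappa_1,F^2,FR\}$. Bounding the squared minimum in \eqref{mse} by the product of its two entries, we obtain
\[
\kappa_2^2\E\|\widehat f-f^*\|_K^2\le2\kappa_2^2(\kappa_1^2\sigma^2+\kappa_1^4F^2+FR)\,n^{-\gamma}\le Cb_{n,1}n^{-\gamma},
\]
where $C=2(\kappa_1\sigma^2+\kappa_1^4+1)$. Assumption 4 allows $v=v_n$ in \eqref{sel}, so
\[
P(\widehat\cA_{v_n}\ne\cA^*)\le\frac{50C\,n^{\xi_1-\gamma}}{M_n\log p}+p\exp\Big(-\frac18M_n^2\,n^{1-2\xi_1}\log^2p\Big).
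\]
Both terms tend to zero uniformly in $p\ge2$, because $\xi_1<\gamma<1/2$ and $\liminf M_n>0$. \hfill$\blacksquare$

\medskip
This completes the proof of the main result. The remaining proofs concern Sections 4 and 5.

\medskip
\noindent{\bf Proof of Theorem~\ref{tail}.}
We drop the subscript from $M_n,Q_n,\delta_n,\ell_n$, and note that $\ell\ge2$. We use McDiarmid's inequality~\cite{McD}: if a real function of $n$ independent variables changes by at most $d$ when any one of them is changed, then it exceeds its mean by more than $d\sqrt{nt/2}$ with probability at most $e^{-t}$.

Let $S'=S-n^{-1}\sum_i\epsilon_i1\{|\epsilon_i|>Q\}K_{\bx_i}$. As $P(|\epsilon|>Q)\le\delta/(4n)$, we have $P(S'\ne S)\le\delta/4$. By \eqref{var}, the Cauchy--Schwarz inequality and $\sigma\le M$,
\[
\E\|S'\|_K\le\kappa_1M\sqrt{2/n}+\kappa_1\sigma\sqrt{\delta/(4n)}\le2\kappa_1M/\sqrt n .
\]
Up to a constant vector, $S'$ is an average of independent vectors of norm at most $\kappa_1(Q+\kappa_1F)\le2\kappa_1M$. Apply McDiarmid's inequality to $\|S'\|_K$ with $d=4\kappa_1M/n$ and $t=\ell$. By \eqref{res}, with probability at least $1-\delta/2$,
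\begin{equation}\label{dev}
\|\widehat f-\widetilde f\|_K\le\frac{2\kappa_1M(1+\sqrt{2\ell})}{\lambda\sqrt n}\le\frac{3\kappa_1M\ell}{\lambda\sqrt n}.
\end{equation}
Together with \eqref{bias}, this proves \eqref{tail1}.

For \eqref{tail2}, write $b_{n,1}=4ac$, where $a$ and $c$ are the first and second maxima in its definition. Put $L=\log(8p/\delta)\ge\ell$ and $\eta=cMLn^{-\gamma}$. Since $ML\ge2$, \eqref{tail1} gives $\|\widehat f-f^*\|_K\le3\eta/2$.

We also have $\|\widehat f-\widetilde f\|_K\le\frac12\max\{1,F\}$. Under the first alternative in \eqref{large}, this follows from \eqref{dev}. Under the second, it fails with probability at most $\delta/4$, by \eqref{var}, \eqref{res} and Markov's inequality. As $\|\widetilde f\|_K\le F$, it follows that $\kappa_2^2(\|\widehat f\|_K+F)\le5a/2$, and \eqref{tri} yields
\[
\max_l\big|\|\widehat g_l\|_n^2-\|g_l^*\|_n^2\big|\le\kappa_2^2(\|\widehat f\|_K+F)\|\widehat f-f^*\|_K\le\tfrac{15}{4}a\eta .
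\]
Finally, by Hoeffding's inequality and $\kappa_2^2F^2\le ac/(2\sqrt2)$, with probability at least $1-\delta/4$,
\[
\max_l\big|\|g_l^*\|_n^2-\|g_l^*\|_2^2\big|\le\kappa_2^2F^2\sqrt{L/(2n)}\le\tfrac14a\eta .
\]
The two bounds add up to $4a\eta$, the right side of \eqref{tail2}, and the excluded events have total probability at most $\delta$. \hfill$\blacksquare$

\medskip
\noindent{\bf Proof of Corollary~\ref{inter}.}
Repeating the argument for \eqref{rep} gives $|\partial_l\partial_kf(\bx)|\le\kappa_3\|f\|_K$. The proof of \eqref{sel} therefore applies to the deterministic family $\{\partial_l\partial_k:l,k\in\cA^*\}$, with $\kappa_3$ and $p_0^2$ in place of $\kappa_2$ and $p_0$. As in the proof of Theorem~\ref{main}, the probability that some pair in $(\cA^*)^2$ is misclassified is at most
\[
\frac{50C\,n^{\xi-\gamma}}{M_n\log p_0}+p_0^2\exp\Big(-\frac18M_n^2\,n^{1-2\xi}\log^2p_0\Big)\to0 .
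\]
It remains to add $P(\widehat\cA_{v_n}\ne\cA^*)$, which tends to zero by Theorem~\ref{main}. \hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem{Chen} F.~Chen, X.~He, and J.~Wang. Learning sparse conditional distribution: an efficient kernel-based approach. {\em Electronic Journal of Statistics}, {\bf 15}(1), 2021. doi:10.1214/21-EJS1824.

\bibitem{HGF} X.~He, Y.~Ge, and X.~Feng. Structure learning via unstructured kernel-based M-regression. arXiv:1901.00615.

\bibitem{HWL} X.~He, J.~Wang, and S.~Lv. Efficient kernel-based variable selection with sparsistency. {\em Statistica Sinica}, {\bf 31}:2123--2151, 2021. Statements are quoted from arXiv:1802.09246.

\bibitem{Hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded random variables. {\em Journal of the American Statistical Association}, {\bf 58}:13--30, 1963.

\bibitem{Lin} S.-B.~Lin, X.~Guo, and D.-X.~Zhou. Distributed learning with regularized least squares. {\em Journal of Machine Learning Research}, {\bf 18}:1--31, 2017.

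\bibitem{Liu} Z.~Liu and M.~Li. On the estimation of derivatives using plug-in kernel ridge regression estimators. arXiv:2006.01350.

\bibitem{McD} C.~McDiarmid. On the method of bounded differences. In {\em Surveys in Combinatorics}, pages 148--188. Cambridge University Press, 1989.

\bibitem{Moll} M.~Mollenhauer, N.~M\"ucke, D.~Meunier, and A.~Gretton. Regularized least squares learning with heavy-tailed noise is minimax optimal. arXiv:2505.14214.

\bibitem{MR} J.~Mourtada and L.~Rosasco. An elementary analysis of ridge regression with random design. arXiv:2203.08564.

\bibitem{Rosasco} L.~Rosasco, S.~Villa, S.~Mosci, M.~Santoro, and A.~Verri. Nonparametric sparsity and regularization. {\em Journal of Machine Learning Research}, {\bf 14}:1665--1714, 2013.

\bibitem{SZ05} S.~Smale and D.-X.~Zhou. Shannon sampling II: connections to learning theory. {\em Applied and Computational Harmonic Analysis}, {\bf 19}:285--302, 2005.

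\bibitem{SZ07} S.~Smale and D.-X.~Zhou. Learning theory estimates via integral operators and their approximations. {\em Constructive Approximation}, {\bf 26}:153--172, 2007.

\bibitem{SC} I.~Steinwart and A.~Christmann. {\em Support Vector Machines}. Springer, 2008.

\bibitem{Yang} L.~Yang, S.~Lv, and J.~Wang. Model-free variable selection in reproducing kernel Hilbert space. {\em Journal of Machine Learning Research}, {\bf 17}:1--24, 2016.

\bibitem{Zhou} D.-X.~Zhou. Derivative reproducing properties for kernel methods in learning theory. {\em Journal of Computational and Applied Mathematics}, {\bf 220}:456--463, 2008.

\end{thebibliography}

\end{document}
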